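# THE RESET DAVIDON METHOD WITHOUT A POSITIVE DEFINITE HESSIAN: RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Davidon (DFP) method in $n$ variables is considered, with exact searches to the first local minimizer and a reset every $N>n$ steps. Suppose that the function, possibly nonconvex, is bounded below, and that its Hessian is Lipschitz and bounded above by the inverse of the reset matrix. Then a period $N$ of order $n\log(1/\varepsilon)$ gives a gradient of norm below $\varepsilon$ in $O(N^5\varepsilon^{-12/7})$ steps. For $n\ge5$, no choice of period improves the exponent $12/7$. Rates are also proved for smooth convex functions with a bounded level set, and at singular local minimizers of $C^4$ functions satisfying a Łojasiewicz inequality.

## Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n. \tag{1}$$

Write $g_k=\nabla f(x_k)$, and let a prime denote transposition. McCormick [15] analyzed the following algorithm for (1), with $N=n+1$.

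### Reset Davidon Variable Metric Method (RDVMM)

**STEP 0:** Choose a point $x_0$, a positive definite matrix $H_0$, and a period $N\ge n+1$.

**STEP k+1:** Stop if $g_k=0$. Otherwise let $x_{k+1}$ be the first local minimizer of $f$ on the ray $x_k-tH_kg_k$, $t\geq0$. (It is assumed to exist.) Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. If $N$ divides $k+1$, put $H_{k+1}=H_0$. Otherwise put

$$H_{k+1}=H_k-\frac{H_ky_ky_k'H_k}{y_k'H_ky_k}+\frac{s_ks_k'}{s_k'y_k}. \tag{2}$$

The $N$ steps between two resets form a *cycle*. The BFGS formula generates the same points [10], so all the results below apply to it as well.

McCormick proved that limit points of the reset points are stationary. He obtained a rate when the Hessian at the limit is positive definite. Later results on superlinear convergence, from Burmeister [1] to Jin, Jiang and Mokhtari [13], retain this hypothesis. Bounds for BFGS on convex functions without strong convexity are given in [9]. On nonconvex functions the method without resets can fail to converge [7, 14].

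The question left by [15] is how fast the reset method is when the Hessian is singular or indefinite. The first step of a cycle is a steepest descent step, so $O(\varepsilon^{-2})$ cycles reduce the gradient below $\varepsilon$. This exponent is essentially sharp for steepest descent, and also for Newton's method [5]. Better exponents are known for methods designed to attain them:

- $7/4$ for safeguarded acceleration [3];
- $13/8$ for a quasi-Newton method based on online learning [12];
- $3/2$ for cubic regularization [18] and its finite difference form [6].

To my knowledge, no exponent below $2$ has been proved for the classical DFP or BFGS method on nonconvex functions, with or without resets.

Theorem 1 gives such an exponent for every $N>n$. It depends on

$$\rho=\frac{n+1}{N-n} \tag{3}$$

and tends to $12/7$ as $\rho\to0$. Theorem 2 shows that $12/7$ cannot be improved for $n\geq5$. (The same exponent occurs in a lower bound of [4], which requires the dimension to grow with $1/\varepsilon$.) Theorem 3 and its corollaries treat convex functions and singular minimizers.

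The proofs represent a cycle by orthogonal vectors in a larger space. The idea of doing this for a perturbed conjugate gradient recurrence is due to Greenbaum [11]. Related algebra for variable metric methods appears in [2, 16, 19].

### Properties of One Cycle

A linear change of variables makes $H_0=I$. All hypotheses refer to these variables. Vector norms are Euclidean and matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$.

Number the points of a cycle $x_0,\dots,x_N$, and suppose that $g_0,\dots,g_{N-1}\ne0$. As is well known, the $H_k$ are positive definite. The search has two properties: $f$ is nonincreasing along each step, and $g_{k+1}'s_k=0$. Define

$$D_k=s_k'y_k=-g_k's_k>0,\qquad z_k=\frac{s_k}{D_k},\qquad p_k=\frac{s_k}{\sqrt{D_k}},\qquad v_k=\frac{y_k}{\sqrt{D_k}}. \tag{4}$$

Then $g_k'z_k=-1$, so step $k$ starts with slope $-1/|z_k|$.

Let $\mu_k=g_k'H_kg_k$. Then $z_k=-H_kg_k/\mu_k$, and the matrix $J_k=H_k-\mu_kz_kz_k'$ annihilates $g_k$. Put

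$$\gamma_0=|g_0|^2,\qquad \gamma_{k+1}=g_{k+1}'J_kg_{k+1}=g_{k+1}'H_kg_{k+1}>0 .$$

For $k\le N-2$,

$$z_{k+1}=z_k-\frac{J_kg_{k+1}}{\gamma_{k+1}},\qquad J_{k+1}=J_k-\frac{J_kg_{k+1}g_{k+1}'J_k}{\gamma_{k+1}}+p_kp_k'. \tag{5}$$

To see this, call the right sides $z$ and $J$. Substitution of $H_ky_k=J_kg_{k+1}+\mu_kz_k$ in (2) gives

$$H_{k+1}=J+\frac{\mu_k\gamma_{k+1}}{\mu_k+\gamma_{k+1}}\,zz'.$$

Since $Jg_{k+1}=0$ and $z'g_{k+1}=-1$, (5) follows. This argument holds for any $H_0$.

Now pass to $\mathbb R^n\oplus\mathbb R^N$, with coordinate vectors $e_0,\dots,e_{N-1}$ in the second summand. Let

$$F_k=\mathbb R^n\oplus\operatorname{span}(e_0,\dots,e_{k-1}),\qquad F_{-1}=F_0=\mathbb R^n,$$

and let $\Pi_k$ be the orthogonal projection on $F_k$. Let $U$ be the linear map to $\mathbb R^n$ which is the identity on $\mathbb R^n$ and sends $e_j$ to $p_j$.

Starting from $\hat g_0=g_0$, define $W_k$ as the orthogonal complement of $\hat g_0,\dots,\hat g_k$ in $F_k$, and $\hat g_{k+1}$ as the projection of $U'g_{k+1}$ on $W_k$. The space $W_{k+1}$ is obtained from $W_k$ by removing $\hat g_{k+1}$ and adjoining $e_k$. Comparison with (5) shows by induction that $J_k=U\Pi_{W_k}U'$, where $\Pi_{W_k}$ projects on $W_k$. Consequently

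$$|\hat g_k|^2=\gamma_k,\qquad U\hat g_{k+1}=J_kg_{k+1},\qquad U'g_k\perp W_k. \tag{6}$$

Define

$$q_k=\frac{\hat g_k}{\sqrt{\gamma_k}},\qquad \hat z_k=-\sum_{j\le k}\frac{\hat g_j}{\gamma_j},\qquad \hat p_k=\sqrt{D_k}\,\hat z_k,\qquad \hat v_k=\frac{\hat g_{k+1}-\hat g_k}{\sqrt{D_k}},$$

the last only for $k\le N-2$. The $q_k$ are orthonormal. The vectors $q_k,\hat z_k,\hat p_k$ lie in $F_{k-1}$, and $\hat v_k\in F_k$. Also

$$U\hat z_k=z_k,\qquad U\hat p_k=p_k,\qquad \hat v_j'\hat p_k=\delta_{jk},\qquad |\hat z_k|^2=\sum_{j\le k}\gamma_j^{-1}. \tag{7}$$

For $m\le N$, collect the vectors with indices $0,\dots,m-1$ as the columns of $P$, $V$ and

$$\hat P=\begin{pmatrix}X\\ C\end{pmatrix},\qquad \hat V=\begin{pmatrix}Y\\ B\end{pmatrix},\qquad Q=\begin{pmatrix}Q^{\rm u}\\ Q^{\rm l}\end{pmatrix}.$$

Here $\hat V$ requires $m<N$. The upper blocks are $n\times m$ and the lower blocks are $m\times m$. Both $B$ and $C$ are strictly upper triangular. When needed, a subscript gives the number of columns; a matrix with subscript $\le0$ is empty.

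Let $\Omega$ and $\Theta$ be the unit upper triangular matrices with

$$\Omega_{jk}=v_j'p_k,\qquad \Theta_{jk}=p_j'v_k\qquad(j\le k).$$

Let $K$ be lower bidiagonal, with $K_{kk}=-\sqrt{\gamma_k/D_k}$ and $K_{k+1,k}=\sqrt{\gamma_{k+1}/D_k}$. The definitions give

$$Q=\hat PK',\qquad \hat V_{m-1}=\text{the first }m-1\text{ columns of }Q_mK_m. \tag{8}$$

Finally, let $G=\nabla^2f(x_0)$ and $E=P'GP-(\Omega+\Omega'-I)$. If $G_j$ is the mean of the Hessian over step $j$, then $v_j=G_jp_j$. Hence, for $j\le k$,

$$E_{jk}=E_{kj}=p_j'(G-G_j)p_k,\qquad (\Omega-\Theta)_{jk}=p_j'(G_j-G_k)p_k. \tag{9}$$

Thus $E$ measures the departure of $f$ from a quadratic along the cycle.

**Lemma 1 [Exact Relations].**

(a) $P=X\Omega$.

(b) $\Theta=(I-B)^{-1}$ and $V=Y\Theta$, for $m<N$.

(c) $|g_k|^2\le(1+\|V_{k-1}\|^2)\gamma_k$ and $|z_k|^2\le(1+\|P_{k-1}\|^2)\sum_{j\le k}\gamma_j^{-1}$, for $k<N$.

(d) The tridiagonal matrix $T=KK'$ satisfies

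$$T=I+(Q^{\rm u})'(G-I)Q^{\rm u}-(K'-Q^{\rm l})'E(K'-Q^{\rm l}). \tag{10}$$

**Proof:** Let $j<k$. Then $\Pi_j\hat z_k=\hat z_j+h$, where $h\in W_j$ and $\hat g_{j+1}'h=-1$. We have $y_j'U\hat z_j=1$, and $y_j'Uh=-1$ by (6). Therefore

$$0=v_j'U\Pi_j\hat p_k=v_j'\Big(p_k-\sum_{i=j}^{k-1}C_{ik}p_i\Big).$$

This says that $\Omega(I-C)=I$. By (7), $X=P(I-C)$, and (a) follows.

Next, for $k\le N-2$,

$$\Pi_kU'v_k=\sum_{j\le k}(p_j'v_k)\hat v_j,\qquad \Pi_kU'g_{k+1}=\hat g_{k+1}+\sum_{j<k}(p_j'g_{k+1})\hat v_j. \tag{11}$$

Indeed, in each equation both sides lie in $F_k$ and have the same component in $W_k$. By (7) they also have the same inner products with $\hat p_0,\dots,\hat p_k$, which span the orthogonal complement of $W_k$ in $F_k$.

The two blocks of the first equation read $V=Y\Theta$ and $\Theta-I=B\Theta$. This proves (b).

Write $\hat g_{k+1}=(a,b)$ in blocks, and put $t=P_k'g_{k+1}$. The second equation reads $g_{k+1}=a+Y_kt$ and $t=b+B_kt$. By (b), $g_{k+1}=a+V_kb$, which gives the first bound in (c). The second follows from (7) and $\hat z_k\in F_{k-1}$.

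Multiply the definition of $E$ by $(I-C)'$ on the left and by $I-C$ on the right. The result is

$$X'GX+C'C=I+(I-C)'E(I-C).$$

Now multiply by $K$ on the left and by $K'$ on the right. Equation (10) follows from (8) and $Q'Q=I$. Q.E.D.

The next lemma is a quantitative form of termination on quadratics. It requires no lower bound on $G$.

**Lemma 2 [A Full Cycle Cannot Be Nearly Quadratic].**

If $G\preceq LI$ with $L\ge1$, and $\|E\|\le\eta\le1/(12L)$, then:

(a) $\|K\|^2\le(L+2\eta)/(1-2\eta)\le2L$;

(b) for $m=N$ and any $\sigma\ge\big(\sum_{k<N}D_k\big)\big(\sum_{k<N}\gamma_k^{-1}\big)$,

$$12L\eta>(2L\sigma)^{-\rho}. \tag{12}$$

**Proof:** By (10), $\|K\|^2\le L+2\eta(\|K\|^2+1)$, which gives (a). Hence $\|T-I\|\le 2L$, and the last term of (10) has norm at most $6L\eta\le1/2$.

Delete the first row and the last column of $T-I$. The remaining matrix is triangular, with diagonal entries $-\sqrt{\gamma_k\gamma_{k+1}}/D_k$.

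Since $q_0\in\mathbb R^n$, the upper blocks of $q_1,\dots,q_{N-1}$ lie in the hyperplane orthogonal to $q_0$. By (10), the triangular matrix is therefore within $6L\eta$ of a matrix of rank at most $n-1$. Its determinant in absolute value is the product of its singular values, so

$$\sqrt{\gamma_{N-1}/\gamma_0}\;\det T_{N-1}\le(2L)^{n-1}(6L\eta)^{N-n}. \tag{13}$$

Here we used $\det T_{N-1}=\prod_{k\le N-2}\gamma_k/D_k$.

By (7) and (8), $\|T_{N-1}^{-1}\|=\|\hat P_{N-1}\|^2\le\sigma$. By (10), at most $n$ eigenvalues of $T_{N-1}$ are below $1/2$. Thus

$$\det T_{N-1}\ge\sigma^{-n}2^{-(N-1-n)}.$$

Moreover $\gamma_0/D_0=T_{00}\le2L$. Hence $\gamma_0/\gamma_{N-1}\le2L\sigma$ and $2L\sigma\ge1$. Substitution in (13) gives

$$1<(2L\sigma)^{n+1}(12L\eta)^{N-n},$$

which is (12). Q.E.D.

### Nonconvex Functions

**Theorem 1 [Decrease in One Cycle].**

If:

(1) $f\in C^2(\mathbb R^n)$ and $\nabla^2f\preceq H_0^{-1}=I$,

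(2) $\nabla^2f$ has Lipschitz constant $M>0$,

(3) $|g_k|\ge\varepsilon>0$ for $k=0,\dots,N-1$,

then:

$$f(x_0)-f(x_N)\ \ge\ \frac{\varepsilon^2\,(M\varepsilon)^{-2/(7+2\rho)}}{27N^4}. \tag{14}$$

**Proof:** First consider a single search. Let $\phi$ be the restriction of $f$ to step $k$, parametrized by length, and let $\alpha=1/|z_k|=-\phi'(0)$. For $0\le t\le|s_k|$ we have $\phi'(t)\le0$. The error bound for the trapezoidal rule therefore gives

$$\phi(0)-\phi(t)\ge\alpha t/2-Mt^3/12 .$$

Taking $t=\min(|s_k|,\sqrt{\alpha/M})$, we obtain

$$f(x_k)-f(x_{k+1})\ge\tfrac13\min\{D_k,\ (M|z_k|^3)^{-1/2}\}. \tag{15}$$

Put

$$w=\frac{(M\varepsilon)^{-2/(7+2\rho)}}{9N^4},\qquad \Delta=w\varepsilon^2,\qquad Z=\frac{5N^4\sqrt w}{\varepsilon},\qquad \eta=M\Delta^2Z^3 .$$

The right side of (14) is $\Delta/3$. The first step lowers $f$ by at least $\varepsilon^2/2$, so we may assume that $w\ge1$. Then

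$$12\eta=1500N^{12}w^{7/2}M\varepsilon\ \le\ N^{-1}(4N^3w)^{-\rho}\ \le\ N^{-1}. \tag{16}$$

Suppose that $f(x_0)-f(x_N)<\Delta/3$. We prove by induction that, for $k<N$,

$$\gamma_k\ge\frac{\varepsilon^2}{2N^2},\qquad |z_k|\le Z. \tag{17}$$

This is clear for $k=0$. Assume it for all $k<m$.

*I. The first $m$ steps are nearly quadratic.* Since $(MZ^3)^{-1/2}=\Delta/\sqrt\eta>\Delta$, the minimum in (15) must be $D_k$ for each $k<m$. Hence $\sum_{k<m}D_k<\Delta$. These steps have total length at most $\Delta Z$, and $\|P_m\|_F^2\le\Delta Z^2$. By (9),

$$\|E_m\|\le\eta,\qquad \|\Omega_m-\Theta_m\|\le\eta. \tag{18}$$

*II. If $m<N$, then (17) holds for $k=m$.* Lemma 2(a), with $L=1$, gives $\|K_m\|\le1+1/(4N)$. By (8), the same bound holds for $B_{m-1}$ and $Y_{m-1}$. Expand $(I-B_{m-1})^{-1}$ in its terminating series. Lemma 1(b) gives

$$\|\Theta_{m-1}\|,\ \|V_{m-1}\|\le e^{1/4}(N-1),$$

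and then $\|\Omega_{m-1}\|\le2N$ by (18).

Lemma 1(c) now gives $\gamma_m\ge\varepsilon^2/(2N^2)$. Thus $\sum_{j\le m}\gamma_j^{-1}\le2N^3/\varepsilon^2$, and $\|\hat P_{m-1}\|^2\le2N^3w$ by (7). Lemma 1(a) gives $\|P_{m-1}\|^2\le8N^5w$. A second use of Lemma 1(c) yields

$$|z_m|^2\le(1+8N^5w)\,\frac{2N^3}{\varepsilon^2}\le Z^2 .$$

This completes the induction.

Part I now holds with $m=N$. Lemma 2(b), with $\sigma=2N^3w$, gives $12\eta>(4N^3w)^{-\rho}$, contrary to (16). Q.E.D.

**Corollary 1 [Number of Steps].**

Assume hypotheses (1) and (2) of Theorem 1, and let $\delta=f(x_0)-\inf f$ be finite. Then the RDVMM reaches a point with $|g_k|<\varepsilon$ within

$$N+27N^5\,\delta\,\varepsilon^{-2}(M\varepsilon)^{2/(7+2\rho)}$$

steps. If $M\varepsilon\le1/e$ and $N\ge n+(n+1)\log(1/(M\varepsilon))$, this is at most

$$N+30N^5M^{2/7}\,\delta\,\varepsilon^{-12/7}. \tag{19}$$

**Proof:** Sum (14) over the cycles. For (19), use $\frac27-\frac2{7+2\rho}\le\frac{4\rho}{49}$ and $(M\varepsilon)^{-\rho}\le e$. Q.E.D.

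For McCormick's period $N=n+1$, the bound is $O(\varepsilon^{-2+2/(2n+9)})$.

**Theorem 2 [The Exponent 12/7 Is Sharp].**

There are absolute constants $c_0,\varepsilon_0>0$ with the following property.

If $n\ge5$, $N\ge n+1$ and $0<\varepsilon<\varepsilon_0$, then there is $f\in C^\infty(\mathbb R^n)$ such that:

(a) $\|\nabla^2f\|\le1$, $\nabla^2f$ has Lipschitz constant $1$, and $f(x_0)-\inf f\le1$;

(b) the RDVMM with $H_0=I$ has $|g_k|\ge\varepsilon$ for all $k\le c_0\varepsilon^{-12/7}$.

**Proof:** Let $\tau=(2\varepsilon)^{1/7}$. Let $b\in(0,1/2)$ be an absolute constant, fixed at the end, and take $\tau$ small in terms of $b$. The $O$-terms may depend on $b$. The symbol $c_1$ denotes absolute constants independent of $b$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Each cycle will consist of three short steps followed by long, almost level steps. The point $x_0$ and the end points of the long steps will be called *vertices*. We first construct the path and a model function at each vertex.

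*I. The three short steps.* At a reset point $a$, choose orthonormal vectors $u_1,\dots,u_4$ orthogonal to the step which led to $a$, if there is one. Take the model $m_a(x)=\tau^{12}\varphi(\xi)$, where $\xi=(x-a)/\tau^5$ and

$$\varphi(\xi)=u_1'\xi+\tfrac12\xi'A\xi+b\tau^3(u_1-u_2)'(\xi-\xi_2)\,\chi(2|\xi-\xi_2|),\qquad \xi_2=-2u_1-u_2 .$$

The matrix $A$ vanishes on the orthogonal complement of the $u_i$. In the basis $u_1,\dots,u_4$ it is

$$\begin{pmatrix}1&-1&0&0\\-1&2&-1&0\\0&-1&2&-1\\0&0&-1&\kappa\end{pmatrix},$$

with $\kappa$ to be chosen.

We compute for $\varphi$ in the variable $\xi$, where the reset matrix is $\tau^2I$. The first step goes to $-u_1$, where $g_1=u_2$. By (5), $z_1=-u_1-u_2$. The last term of $\varphi$ vanishes on this second search line, and the step ends at $\xi_2$. There

$$g_2=u_3+b\tau^3(u_1-u_2),\qquad J_1=\tau^2(I-u_1u_1'-u_2u_2')+u_1u_1'.$$

Another application of (5) gives

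$$z_2=-u_1-u_2-\frac{u_3+b\tau u_1}{1+b^2\tau^4},$$

$$J_2=\tau^2\Big(I-\sum_{i\le3}u_iu_i'\Big)+\frac{(u_1-b\tau^3u_3)(u_1-b\tau^3u_3)'}{1+b^2\tau^4}+(u_1+u_2)(u_1+u_2)'.$$

On the third search line $\varphi$ is strictly convex. Its minimizer is $\xi_3=\xi_2+(1+O(\tau^2))z_2$, which lies outside the support of the last term of $\varphi$. The coordinates of the gradient there are

$$g_3=\big(-b\tau+O(\tau^3),\ \ b\tau+O(\tau^3),\ \ O(\tau^2),\ \ 1+O(\tau^2)\big).$$

Thus $J_2g_3=\tau^2u_4-b\tau u_1+O(\tau^3)$ and $\gamma_3=(1+b^2)\tau^2+O(\tau^4)$. By (5),

$$z_3=z_2+\frac{b\tau^{-1}u_1-u_4}{1+b^2}+O(\tau). \tag{20}$$

None of these quantities depends on $\kappa$. Choose $\kappa$ so that $z_3'Az_3=0$. By (20), $\kappa=-(b^2+O(\tau))\tau^{-2}$. The Hessian $\tau^2A$ of the quadratic part of $m_a$ therefore has norm $b^2+O(\tau)$. The third derivatives of $m_a$ are bounded by $c_1b$.

The ray from $\xi_3$ in the direction $z_3$ has distance $\sqrt2+O(\tau)$ from $\xi_2$. It misses the support of the last term, so $\varphi$ is linear on it. In the original variables, the fourth step starts with slope $-\alpha$, where

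$$0<\alpha\le2\tau^8/b. \tag{21}$$

The four gradients so far have norms $(1+o(1))\tau^7\ge\varepsilon$. Each short step lowers the model by at most $\tau^{12}$.

*II. The long steps.* Suppose that the end point $a=x_{k+1}$ of a long step is not a reset point. Prescribe there a gradient $g_{k+1}\perp z_k$ of norm $\tau^7$, and take $m_a(x)=g_{k+1}'(x-a)$. Choose its sign so that $z_k'J_kg_{k+1}\le0$. By (5),

$$z_k'z_{k+1}\ge|z_k|^2 .$$

Hence $|z_{k+1}|\ge|z_k|$, and (21) holds for every long step.

At a vertex $a$, let $d^-$ be the unit direction of the incoming step. Let $a^+$ and $d^+$ be the starting point and unit direction of the next long step. At both kinds of vertex,

$$(d^-)'d^+\ge0,\qquad (d^-)'(a^+-a)=0,\qquad |a^+-a|=O(\tau^5). \tag{22}$$

Also, $m_a$ vanishes on the whole incoming line and is linear on the outgoing ray.

The lengths of the long steps are free. Take each so long that the earlier path lies at least $10$ behind the hyperplane orthogonal to the step through its end point. By (22), the next long step does not go behind this hyperplane. Nonconsecutive long steps are therefore at least $10$ apart.

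*III. The function.* Let $\psi(t)=e^{1/t}$ for $t<0$ and $\psi(t)=0$ for $t\ge0$. Put $\lambda=\tau^4/b$. Assign values continuously along the path, starting from $0$. On the short steps, use the increments of the model. On a long step of length $\ell$ and initial slope $-\alpha$, use the profile $\Phi$ defined by

$$\Phi'(t)=-\alpha\chi(t/\lambda)+\tau^{12}\big(1-\chi(t/\lambda)\big)\psi'(t-\ell).$$

Then $\Phi'<0$ on $[0,\ell)$. By (21), the total decrease is at most $5\tau^{12}/b^2$, and the first three derivatives of $\Phi$ are bounded by $c_1b$.

End the construction at the first vertex reached after $b^3\tau^{-12}/10$ steps. All assigned values then lie in $[-b,0]$.

Near a vertex $a$ with assigned value $\bar f(a)$, define

$$f_a(x)=\bar f(a)+m_a(x)+\tau^{12}\psi\big((d^-)'(x-a)\big)+R\big((d^+)'(x-a^+)\big).$$

Here $R(t)=\Phi(t)-\Phi(0)+\alpha t$ for $t\ge0$, with the profile of the outgoing step, and $R(t)=0$ for $t<0$. Note that $R=0$ on $(-\infty,\lambda]$. At the first and last vertices, omit the term belonging to the missing step.

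By (22), $f_a$ takes the assigned values on the part of the path within distance $2$ of $a$. It has the prescribed gradients at the iterates. It is constant on a short continuation of the incoming line beyond $a$. Its derivatives of orders $0$ to $3$ are bounded by $c_1b$ on the ball of radius $2$ about $a$.

For each long step $S$, extend its profile by orthogonal projection to the cylinder of radius $1/4$ about $S$. Multiply by $\chi(8r)$, where $r$ is the distance from the axis, and call the result $f_S$. Set $f_S=0$ off the cylinder. Outside the unit balls about the vertices these cylinders are disjoint, and their ends lie inside those balls. Put

$$f=\sum_a\chi(|x-a|)\,f_a+\Big(1-\sum_a\chi(|x-a|)\Big)\sum_Sf_S .$$

This function is smooth, and its derivatives of orders $0$ to $3$ are bounded by $c_1b$. A small choice of $b$ gives (a).

The function has the assigned values on the path and the prescribed gradients at the iterates. Each step ends at the first local minimizer on its ray. The RDVMM therefore follows the path, which has at least $b^3(2\varepsilon)^{-12/7}/10$ steps. Q.E.D.

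### Convex Functions and Singular Minimizers

The example uses negative curvature of fixed size. When the negative curvature is small, a cycle does better. No scaling condition on $H_0$ is needed from here on.

**Theorem 3 [Decrease under Small Negative Curvature].**

Let $G=\nabla^2f(x_0)$, $0<\nu\le1\le L$, and $\|u\|_*^2=u'(G+2\nu I)u$.

If:

(1) $-\nu I\preceq G\preceq LI$,

(2) $|g_k|\ge\varepsilon>0$ for $k=0,\dots,N-1$,

(3) $f$ is $C^2$ on the ellipsoid $\|x-x_0\|_*\le\varepsilon/\sqrt\nu$, and there, for all $u$,

$$|u'(\nabla^2f(x)-G)u|\le\omega\|u\|_*^2,\qquad \omega=\frac{(\nu/L)^\rho}{24LN}, \tag{23}$$

then:

$$f(x_0)-f(x_N)\ge\frac{\varepsilon^2}{7200\,LN^3\nu}. \tag{24}$$

**Proof:** Hypothesis (1) gives

$$\nu|u|^2\le\|u\|_*^2\le3L|u|^2,\qquad |u'Gu|\le\|u\|_*^2 .$$

Put $\Gamma=12LN^2/\varepsilon^2$ and $\Delta=1/(200N\nu\Gamma)$, so that the right side of (24) is $\Delta/3$. Suppose that (24) fails. We prove by induction that, for $j<N$,

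$$\|p_j\|_*^2\le2,\qquad f(x_j)-f(x_{j+1})\ge D_j/3. \tag{25}$$

Assume (25) for $j<m$, where $0\le m<N$. Then $\sum_{j<m}D_j<\Delta$. These steps have total length at most $\sqrt{2N\Delta}$ in the norm $\|\cdot\|_*$, so they lie in the ellipsoid. Hence

$$|v_j'u|\le2\|u\|_*\quad\text{for all }u,\qquad |v_j|^2\le12L .$$

Lemma 1(c) gives $\sum_{j\le m}\gamma_j^{-1}\le\Gamma$. Divide the column of index $m$ in $P=X\Omega$ by $\sqrt{D_m}$. This yields

$$|z_m|\le|\hat z_m|+\sum_{j<m}|\hat p_j|\,|v_j'z_m|\le\sqrt\Gamma\,\big(1+2\sqrt{N\Delta}\,\|z_m\|_*\big).$$

With $\Lambda=\max(\|z_m\|_*^2,1/\Delta)$, it follows that $2\nu|z_m|^2\le\Lambda/10$.

Let $\phi(t)=f(x_m+tz_m)$. Then $\phi'(0)=-1$, and the search ends at $t=D_m$. For $0\le t\le2/\Lambda$ we have $\|tz_m\|_*\le2\sqrt\Delta$, so the point remains in the ellipsoid. On this interval,

$$\big|\phi''(t)-\|z_m\|_*^2\big|\le\Lambda/5 .$$

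In particular $\phi''\le6\Lambda/5$, so the search lowers $f$ by at least $5/(12\Lambda)$. This excludes $\Lambda=1/\Delta$. Thus $\Lambda=\|z_m\|_*^2$ and $\phi''\ge4\Lambda/5$, whence $D_m\le5/(4\Lambda)$. Both parts of (25) follow for $j=m$.

By (9), (23) and (25), $\|E_N\|\le2N\omega$. Apply Lemma 2(b) with $\eta=2N\omega$ and $\sigma=1/(2\nu)\ge\Delta\Gamma$. It gives $24LN\omega>(\nu/L)^\rho$, a contradiction. Q.E.D.

In the next two corollaries, $\delta_c$ is the value of $f-f^*$ at the start of cycle $c$, and the method is assumed not to terminate. Constants may depend on $f$, $x_0$, $H_0$ and $N$. We use the elementary fact that, for $\delta_c\to0$ and $a>0$,

$$\delta_{c+1}\le\max\{\delta_c/2,\ \delta_c-a\delta_c^\beta\}\quad\text{for large }c \tag{26}$$

implies $\delta_c=O(c^{-1/(\beta-1)})$ if $\beta>1$, and linear convergence if $\beta\le1$.

**Corollary 2 [Convex Functions].**

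If $f$ is convex with minimum $f^*$, and its initial level set is bounded, then:

(a) $\delta_c=O(c^{-(2+\rho)/(1+\rho)})$ when $\nabla^2f$ is locally Lipschitz;

(b) $\delta_c=O(c^{-(3+2\rho)/(1+2\rho)})$ when $f\in C^4$.

**Proof:** Limit points of the reset points are stationary [15, Theorem 1], so $\delta_c\to0$. Let $d$ be the diameter of the level set. In a cycle which does not halve $\delta_c$, convexity shows that all gradients have norm at least $\varepsilon=\delta_c/(2d)$. The ellipsoid of Theorem 3 lies in the ball of radius $\varepsilon/\nu$.

In case (a), the left side of (23) is $O(\varepsilon\nu^{-2})\|u\|_*^2$. Thus (23) holds with $\nu=A\varepsilon^{1/(2+\rho)}$, for a large constant $A$.

In case (b), fix a unit vector $u$ and put $h(x)=u'\nabla^2f(x)u\ge0$. Taylor's formula at distance $\sqrt\nu$ from the start $x_0$ of the cycle gives

$$\sqrt\nu\,|\nabla h(x_0)|\le h(x_0)+O(\nu)=O(\|u\|_*^2).$$

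Hence the left side of (23) is

$$O(\varepsilon\nu^{-3/2}+\varepsilon^2\nu^{-3})\,\|u\|_*^2. \tag{27}$$

So (23) holds with $\nu=A\varepsilon^{2/(3+2\rho)}$.

Theorem 3 gives (26), with $\beta=2-1/(2+\rho)$ in case (a) and $\beta=2-2/(3+2\rho)$ in case (b). Q.E.D.

The exponents tend to $2$ and $3$ as the period grows. The control of third derivatives by convexity, used in (b), also underlies Nesterov's methods in [17].

**Corollary 3 [Singular Local Minimizers].**

If:

(1) the iterates converge to a local minimizer $x^*$, near which $f\in C^4$,

(2) near $x^*$, $|\nabla f|\ge b\,(f-f^*)^\theta$, where $f^*=f(x^*)$, $b>0$ and $1/2\le\theta<1$,

then (26) holds with

$$\beta=\max\Big\{2\theta-\frac12,\ \frac{4\theta(1+\rho)}{3+2\rho}\Big\}.$$

In particular:

(a) for $\theta<3/4$, $\delta_c\to0$ at least linearly when $N$ is large enough;

(b) for $\theta=3/4$, $\delta_c=O(c^{-2-3/\rho})$;

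(c) for $\theta>3/4$ and $N\ge n+2(n+1)/(4\theta-3)$, $\delta_c=O(c^{-2/(4\theta-3)})$.

(By Łojasiewicz's inequality, hypothesis (2) holds for some $\theta$ whenever $f$ is analytic near $x^*$. Convexity is not assumed, and $x^*$ need not be isolated.)

**Proof:** Consider a late cycle which does not halve $\delta=\delta_c$. Its gradients have norm at least $\varepsilon=b(\delta/2)^\theta$. Take

$$\nu=A\max\{\sqrt\delta,\ \varepsilon^{2/(3+2\rho)}\},$$

where $A\ge1$ is a large constant. The $O$-constants below do not depend on $A$. At the start $x_0$ of the cycle, for small $h$,

$$0\le f(x_0\pm h)-f^*=\delta+\tfrac12h'Gh\pm r(h)+O(|h|^4), \tag{28}$$

where $r(h)=g_0'h+\frac16\nabla^3f(x_0)[h,h,h]$.

Add the two inequalities and take $|h|=\delta^{1/4}$. This gives $G\succeq-O(\sqrt\delta)I\succeq-\nu I$.

If $\|h\|_*\le\nu$, then $|h|^2\le\nu$, and (28) gives $|r(h)|=O(\nu^2)$. Now

$$r(h)-2r(h/2)=\tfrac18\nabla^3f(x_0)[h,h,h].$$

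By polarization, the trilinear form $\nabla^3f(x_0)$ has norm $O(1/\nu)$ with respect to $\|\cdot\|_*$. Taylor's formula for the Hessian then bounds the left side of (23) by (27).

Since $\varepsilon\nu^{-3/2}\le A^{-3/2}\nu^\rho$, condition (23) holds for large $A$. By Theorem 3, the decrease is at least a constant times $\varepsilon^2/\nu$, which is at least a constant times $\delta^\beta$. Q.E.D.

For comparison with (c), the standard bound for steepest descent is $O(c^{-1/(2\theta-1)})$. The known bound for cubic regularization is $O(c^{-2/(3\theta-2)})$ [20]. The exponent in (c) is larger than both for all $3/4<\theta<1$. Under fourth-order growth, nearly linear convergence is known for a gradient method with specially chosen long steps [8].

McCormick suggested that the speed of Davidon's method comes from its conjugate direction properties. The results above support this view in a setting where there may be no inverse Hessian to approximate. Termination on quadratics, in the form of Lemma 2, forces each cycle to produce a small gradient or to continue until $f$ is no longer nearly quadratic. The regularization parameter $\nu$ appears only in the proofs.

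Several limits should be noted. Each exact search counts as one step. The bound (19) requires $\nabla^2f\preceq H_0^{-1}$ and a period that grows logarithmically with $1/\varepsilon$. Under these conditions, Theorems 1 and 2 determine the worst case for fixed $n\ge5$ up to logarithmic factors. The powers of $N$, the exponents for a fixed period, and the exponents in Corollaries 2 and 3 are not claimed to be sharp.

## REFERENCES

1. Burmeister, W., "Die Konvergenzordnung des Fletcher-Powell-Algorithmus," Z. Angew. Math. Mech., 53, 1973.

2. Byrd, R. H., J. Nocedal, and R. B. Schnabel, "Representations of Quasi-Newton Matrices and Their Use in Limited Memory Methods," Math. Programming, 63: 129–156, 1994.

3. Carmon, Y., J. C. Duchi, O. Hinder, and A. Sidford, "'Convex Until Proven Guilty': Dimension-Free Acceleration of Gradient Descent on Non-Convex Functions," Proc. ICML, 2017.

4. Carmon, Y., J. C. Duchi, O. Hinder, and A. Sidford, "Lower Bounds for Finding Stationary Points II: First-Order Methods," Math. Programming, 185: 315–355, 2021.

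5. Cartis, C., N. I. M. Gould, and Ph. L. Toint, "On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems," SIAM J. Optim., 20: 2833–2852, 2010.

6. Cartis, C., N. I. M. Gould, and Ph. L. Toint, "On the Oracle Complexity of First-Order and Derivative-Free Algorithms for Smooth Nonconvex Minimization," SIAM J. Optim., 22: 66–86, 2012.

7. Dai, Y.-H., "A Perfect Example for the BFGS Method," Math. Programming, 138: 501–530, 2013.

8. Davis, D., D. Drusvyatskiy, and L. Jiang, "Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth," arXiv:2409.19791, 2024.

9. Ding, L., Q. Jin, J. Yang, and B. Zhou, "On the Complexity of BFGS Method for Smooth Convex Optimization without Strong Convexity," arXiv:2608.16009, 2026.

10. Dixon, L. C. W., "Quasi-Newton Algorithms Generate Identical Points," Math. Programming, 2: 383–387, 1972.

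11. Greenbaum, A., "Behavior of Slightly Perturbed Lanczos and Conjugate-Gradient Recurrences," Linear Algebra Appl., 113: 7–63, 1989.

12. Jiang, R., A. Mokhtari, and F. Patitucci, "Improved Complexity for Smooth Nonconvex Optimization: A Two-Level Online Learning Approach with Quasi-Newton Methods," Proc. STOC, 2025.

13. Jin, Q., R. Jiang, and A. Mokhtari, "Non-Asymptotic Global Convergence Rates of BFGS with Exact Line Search," Math. Programming, 219: 667–704, 2026.

14. Mascarenhas, W. F., "The BFGS Method with Exact Line Searches Fails for Non-Convex Objective Functions," Math. Programming, 99: 49–61, 2004.

15. McCormick, G. P., "The Rate of Convergence of the Reset Davidon Variable Metric Method," MRC Technical Summary Report 1012, University of Wisconsin, 1969.

16. Nazareth, L., "A Relationship between the BFGS and Conjugate Gradient Algorithms and Its Implications for New Algorithms," SIAM J. Numer. Anal., 16: 794–800, 1979.

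17. Nesterov, Yu., "Superfast Second-Order Methods for Unconstrained Convex Optimization," J. Optim. Theory Appl., 191: 1–30, 2021.

18. Nesterov, Yu., and B. T. Polyak, "Cubic Regularization of Newton Method and Its Global Performance," Math. Programming, 108: 177–205, 2006.

19. Powell, M. J. D., "Updating Conjugate Directions by the BFGS Formula," Math. Programming, 38: 29–46, 1987.

20. Zhou, Y., Z. Wang, and Y. Liang, "Convergence of Cubic Regularization for Nonconvex Optimization under KŁ Property," Advances in Neural Information Processing Systems, 31, 2018.
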